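# Sensitivity analysis in random transportation problems: Counting invariant support set intervals under Gumbel costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under degeneracy, the optimal basis of a linear optimization problem may change many times while the optimal plan stays the same. We ask how large this gap between basis invariancy and support set invariancy is, and which feature of the data determines it. We answer the question for transportation problems with independent, identically distributed Gumbel (logit) costs and arbitrary positive supplies and demands. The answer is given by the closed walk whose steps are the $N$ supplies and negated demands in random order. The optimal plan has the law of the last-in-first-out plan of this walk. Along any segment of supplies and demands, the optimal support changes at most $(N-1)\ln N$ times in expectation. When every route has two modes and the parameter is a toll on one of them, we find exact formulas for the expected numbers of basis changes and support changes. If the largest supply or demand is within a constant factor of the average, these numbers have the orders $N^{5/4}$ and $N^{1/4}\,\mathbb ER$, where $R$ is the number of distinct heights of the walk.

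**Keywords:** Parametric Optimization, Sensitivity Analysis, Transportation Problem, Degeneracy, Random Walk.

## 1 Introduction

Consider the transportation problem with $m$ sources, $n$ destinations and two modes $k\in\{0,1\}$ on every route $(i,j)$,

$$TP\qquad \min\Big\{\sum_{i,j,k}c_{ijk}x_{ijk}\ :\ \sum_{j,k}x_{ijk}=a_i,\ \ \sum_{i,k}x_{ijk}=b_j,\ \ x\ge0\Big\},$$

and its dual

$$TD\qquad \max\{a^Tu+b^Tv\ :\ u_i+v_j\le c_{ijk}\},$$

where $a,b>0$ have equal totals. We normalize $v_n=0$ and call the triples $(i,j,k)$ *arcs*. For fixed costs only the cheaper mode of a route matters, so $TP$ is the ordinary transportation problem. The second mode will serve to define a cost perturbation.

There are $N=m+n$ *nodes*. Put $w_i=a_i$ at a source, $w_j=-b_j$ at a destination, and $w(S)=\sum_{q\in S}w_q$. A nonempty proper set $S$ of nodes is *balanced* if $w(S)=0$, and $w$ is *generic* if no such set exists. A basis is a spanning tree of routes with a mode on each edge. For generic $w$, every feasible tree carries a strictly positive flow. In general we break ties by fixing a vector $\eta$ with sum zero such that $w+\delta\eta$ is generic for all small $\delta>0$, and using the bases that are feasible for these data. Cunningham's strongly feasible bases [5] are an example.

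Replace the data by $w(\epsilon)=w+\epsilon\triangle w$ and $c+\epsilon\triangle c$. The parameter ranges over an open interval, on whose closure the supplies and demands stay positive with equal totals. Koltai and Terlaky [12] distinguished three kinds of sensitivity analysis.

- **Type I (Basis Invariancy)** follows an optimal basis. For cost perturbations, $\nu_I$ denotes the number of basis changes under the fixed tie-breaking rule.

- **Type II (Support Set Invariancy)** follows the set of positive variables. Ghaffari Hadigheh and Terlaky [10] proved that the parameter values admitting an optimal solution with a given support form an interval, the *Invariant Support Set* (ISS) interval, and showed how to compute it. The number of *support changes*, $\nu_{II}$, is the least number of points whose removal cuts the parameter range into pieces that each lie in an ISS interval.

- **Type III (Optimal Partition Invariancy)** follows the optimal partition. In our model the optimal solution is unique for all but finitely many $\epsilon$, so this type gives the same count as Type II.

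Type II analysis is motivated by the fact that degeneracy makes basis intervals misleadingly short. Algorithms for assignment and transportation problems were developed for this reason [13, 15], but they do not say how large the discrepancy typically is. The same effect appears in the simplex method as the zero pivot phenomenon. Gavish, Schweitzer and Shlifer [9] confirmed reports that about 95 percent of the pivots are degenerate, in experiments where supplies and demands vary little.

In the worst case, parametric network problems have exponentially many break points [3, 18]. The smoothed bound of Brunsch et al. [2] for successive shortest paths covers far more general networks and costs than ours, and is cubic in $N$ on dense networks. For Gaussian assignment problems, Black and Criado [1] bound the expected number of cost break points by $O(n^{3/2})$. We know of no earlier result that determines such counts as a function of the supplies and demands.

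Throughout this paper, the costs are independent and satisfy

$$\Pr(c_{ijk}>y)=\exp(-e^y).\tag{1}$$

Thus the profits $-c_{ijk}$ are Gumbel variables, as in the logit model of discrete choice [16]. A common rescaling of the costs, or the addition of source and destination charges, does not affect the counts below.

Arrange the nodes in a uniformly random cyclic order, and consider the closed walk that moves by $w_q$ at node $q$. Let $R$ be the number of distinct heights that it takes between steps. The $R-1$ open intervals between consecutive heights are its *strips*. A strip $I$ is crossed alternately upwards by sources and downwards by destinations. We list these nodes in cyclic order as $i_1,j_1,\dots,i_\ell,j_\ell$ and write $\ell=\ell(I)$. Under (1) we prove the following.

1. For every $w$, the optimal plan is distributed as the last-in-first-out plan of the walk (Theorem 2.4).

2. If only the right-hand side (RHS) varies, then $\mathbb E\nu_{II}\le(N-1)\ln N$ in every direction, with an exact formula for generic segments (Theorem 2.6).

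3. If $\epsilon\in\mathbb R$ is a toll on mode 1, then for every $w$
$$\mathbb E\nu_{II}=\mathbb E\sum_I\kappa_{\ell(I)},\qquad \kappa_\ell=4^\ell\Big/\binom{2\ell}{\ell}-1 .$$
The same formula for $w+\delta\eta$ gives $\mathbb E\nu_I$ (Theorem 2.8).

4. For this toll, if $\max|w_q|$ is within a constant factor of the average of the $|w_q|$, then $\mathbb E\nu_{II}/\mathbb E\nu_I$ has the order $\mathbb ER/N$ (Theorem 2.11).

Several ingredients have precedents. Conditioning on an optimal basis goes back to the work of Karp and of Dyer, Frieze and McDiarmid [7]. Mordant [17] used the change of variables from basic costs to dual potentials for the assignment problem. The counting identity in Corollary 2.2 is due to Kochetkov [11], and Lu and Song [14] proved it by encoding weighted plane trees as permutations. Related noncrossing trees appear in [4]. We do not claim these enumerative ideas as new. Our contributions are their identification with the law of the optimal plan, the correspondence between pivots and strips, and the resulting sensitivity theory.

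Section 2 derives the two correspondences and applies them to perturbations of the RHS, of the objective function, and of both. Section 3 evaluates the formulas on several families of instances. The last section summarizes the results and their limits.

## 2 Type II Sensitivity Analysis for Random Transportation Problems

The cost of a cycle of arcs is the alternating sum of its arc costs. The two arcs of one route also form a cycle. Different cycles give nonproportional linear forms in $c$. Hence, almost surely, no cycle has cost zero at a prescribed $\epsilon$, and there is no $\epsilon$ at which two cycles have cost zero. We discard the exceptional events.

All graphs below join sources to destinations. For a connected multigraph $U$ with degrees $d_q$, put $D(U)=\prod_q(d_q-1)!$. Assumption (1) enters through the following integral.

**Lemma 2.1** *If $U$ is connected, spans all nodes and has $E$ edges, then*

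$$\int\prod_{(i,j)\in U}e^{u_i+v_j}\,\exp\Big(-\sum_{i,j}e^{u_i+v_j}\Big)\,du\,dv=\frac{D(U)}{(E-1)!}.$$

**Proof:** Put $y_j=e^{v_j}$ and $Y=\sum_jy_j$, where $y_n=1$. Integration over $u_i$ gives $(d_i-1)!\,Y^{-d_i}$. The degrees on either side sum to $E$. What remains is Dirichlet's integral

$$\int Y^{-E}\prod_{j<n}y_j^{d_j-1}\,dy=\frac{\prod_j(d_j-1)!}{(E-1)!}.\qquad\square$$

**Corollary 2.2** *Let $w$ be generic. A feasible tree $T$ is optimal with probability $D(T)/(N-2)!$, also after a fixed toll is added to mode 1. In particular,*

$$\sum_{T\text{ feasible}}D(T)=(N-2)!.\tag{2}$$

**Proof:** With toll $\epsilon$, the cheaper cost of a route exceeds $y$ with probability $\exp(-(1+e^{-\epsilon})e^y)$. Up to a common shift, we may therefore assume a single mode with law (1). The linear map from $(u,v)$ to the costs $u_i+v_j$ on $T$ has determinant $\pm1$. The tree is optimal when every other cost exceeds $u_i+v_j$. Multiplying densities and tail probabilities gives the integral of Lemma 2.1 with $U=T$. Exactly one feasible tree is optimal, which proves (2). $\square$

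We next encode trees by sequences of nodes. Let $w$ be generic. A *word* is a sequence of fewer than $N$ distinct nodes. Its heights are its partial sums, including the initial zero, and they are all different. An *arch* is a nonempty word whose intermediate heights exceed both end heights. It is *rising* or *falling* according to the sign of its total.

Every word is uniquely a concatenation of falling arches followed by rising arches, where either group may be empty. Indeed, the cuts must be made exactly at the heights that are lower than all earlier ones or lower than all later ones. The two groups meet at the lowest height. We call this the *factorization* of the word.

A *branch* is a rooted tree on a proper subset of the nodes, with the children of each node linearly ordered, that satisfies a sign condition. For each node, the total of $w$ over that node and its descendants must be positive at a source and negative at a destination. This says that the edge to its parent has to carry positive flow.

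**Lemma 2.3** *For a branch with root $q$ and child branches $B_1,\dots,B_r$, define its word recursively as $q\,W(B_1)\cdots W(B_r)$ if $q$ is a source, and as $W(B_1)\cdots W(B_r)\,q$ otherwise. This map $W$ is a bijection from branches rooted at sources to rising arches, and from branches rooted at destinations to falling arches.*

**Proof:** A word with positive total is a rising arch exactly when it begins with a source and the remaining word ends at its lowest height. The latter condition says that the factorization of the remaining word has only falling arches. Likewise, a word with negative total is a falling arch exactly when it consists of rising arches followed by a destination. Induction on the length completes the proof. $\square$

For any $w$, define the *stack plan* of a cyclic order as follows. Start at a lowest point of the walk. Each source puts its supply on top of a stack, and each destination takes its demand from the top.

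**Theorem 2.4** *For every $w$, the optimal shipments $(x_{ij0}+x_{ij1})_{i,j}$ have the same joint law as the stack plan of a uniformly random cyclic order.*

**Proof:** First let $w$ be generic. Cut the cyclic order at its lowest point and write it as $iXj$. Factorize $X$. Attach the branches of its falling arches to $i$ and those of its rising arches to $j$. Join $i$ and $j$ by an edge whose flow is the lowest height between them, measured from the starting point. We obtain a feasible tree with a distinguished edge and ordered children. By Lemma 2.3, every such object arises exactly once.

The flow on this tree is the stack plan. By induction, the stack realizes the tree flows within each arch. A rising arch leaves only a part of the supply of its root on the stack, and in a falling arch only the root draws on earlier supply.

A feasible tree $T$ has $N-1$ choices of the distinguished edge and $D(T)$ choices of orders. Its probability is therefore $(N-1)D(T)/(N-1)!$, as in Corollary 2.2.

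Both plans are continuous in $w$. For the optimal plan this follows from uniqueness. In the stack plan, the shipment from $i$ to $j$ is $(\alpha-\beta)_+$. Here $\alpha$ is the lowest height from the end of step $i$ forward to the start of step $j$, and $\beta$ is the larger of the heights before $i$ and after $j$. Approximation by generic data proves the general case. $\square$

**Remark 2.1** *By [10, Section 2.1], an ISS interval for RHS perturbation is determined by the optimal plan and the direction. Theorem 2.4 thus gives its exact distribution.*

Cost perturbations require a description of pivots as well. For generic $w$, a *pivot* $(T,i,j)$ consists of a feasible tree $T$ and any route $(i,j)$. Adding this route, as a parallel edge if it is already in $T$, gives a graph $U$ with one cycle. Direct the cycle so that the new edge leads from $j$ to $i$. The *step length* is the largest amount of flow that can be moved onto the new edge around this cycle.

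**Proposition 2.5** *Let $w$ be generic. There is a map from pairs (cyclic order, strip) to pivots under which $(T,i,j)$ has exactly $D(U)$ preimages. The nodes crossing the strip form the directed cycle of the pivot, and the width of the strip is its step length.*

**Proof:** Given a strip, write the cyclic order as

$$i_1X_1\,j_1Y_1\ \cdots\ i_\ell X_\ell\,j_\ell Y_\ell ,$$

with indices modulo $\ell$. The words $X_r$ run above the strip and the words $Y_r$ run below it. Let $\alpha_r$ be the lowest height of the walk along $X_r$ and $\beta_r$ the highest height along $Y_r$, including the end heights. The strip is $(\max_r\beta_r,\min_r\alpha_r)$.

Factorize $X_r$, and attach its first group of branches to $i_r$ and its second group to $j_r$. Factorize $Y_r$ with $w$ replaced by $-w$, which exchanges sources and destinations and preserves the notion of a branch. Attach its first group to $j_r$ and its second group to $i_{r+1}$. The result is a directed cycle with two ordered lists of branches at each node. Call the underlying graph $U$.

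The total of $w$ over $i_r$ and its branches is $\alpha_r-\beta_{r-1}$. For $j_r$ it is $\beta_r-\alpha_r$. Hence the solutions of the flow equations on the cycle are

$$f(i_r,j_r)=\alpha_r-z,\qquad f(i_{r+1},j_r)=z-\beta_r,\qquad z\in\mathbb R.\tag{3}$$

For $\ell=1$ these refer to the two parallel edges. All flows are positive exactly when $z$ lies in the strip.

Conversely, take a directed cycle with two lists of branches at each node, covering all nodes and admitting a positive feasible flow. Concatenating the arches gives words $X_r,Y_r$ and a cyclic order. Formula (3) again describes the flows, so positivity gives $\max\beta_r<\min\alpha_r$. The interval between these heights is a strip crossed exactly by the nodes of the cycle. Uniqueness of factorization shows that the two constructions are inverse.

Fix $U$ and the direction of its cycle. A node outside the cycle has $(d_q-1)!$ orders of its children. At a node of the cycle, the $d_q-2$ children can be placed in two ordered lists in $(d_q-1)!$ ways. Thus $U$ arises $D(U)$ times.

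Finally, lower $z$ to $\max\beta_r$. By genericity, exactly one edge $(i,j)$ loses all its flow, and the other edges form a feasible tree $T$. This identifies the directed graphs $U$ that admit a positive flow with the pivots. By (3), the step length is the width of the strip. $\square$

### 2.1 Perturbation of the RHS Data

Let $\triangle c=0$ and $\epsilon\in(0,1)$. We call the segment $w(\epsilon)$ *generic* if its end points are generic and at each $\epsilon$ at most one complementary pair of sets is balanced. Such segments are dense. Let $f_s$ be the fraction of the $s$-element sets $S$ whose total has opposite signs at the two end points.

**Theorem 2.6** *For a generic segment,*

$$\mathbb E\nu_{II}=(N-1)\sum_{s=1}^{N-1}\frac{f_s}{s}.\tag{4}$$

*For every segment, $\mathbb E\nu_{II}\le(N-1)\ln N$.*

**Proof:** On a generic segment, the support can change only at a value $\epsilon_S$ where some set $S$ is balanced. It changes there exactly when the optimal support splits into a tree $T_1$ on $S$ and a tree $T_2$ on its complement. Put $s=|S|$, and choose $S$ to be the side with a surplus just after $\epsilon_S$.

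A split occurs exactly when the optimal tree just after $\epsilon_S$ consists of two such trees, feasible at $\epsilon_S$, and an edge from a source $i\in S$ to a destination $j\notin S$. Its weight is $D(T_1)D(T_2)d_id_j$, with degrees taken in $T_1$ and $T_2$. The sum of $d_id_j$ over all possible edges is $(s-1)(N-s-1)$. The data $w(\epsilon_S)$ are generic on each side, so (2) applies to $T_1$ and to $T_2$. Corollary 2.2 gives

$$\Pr(\text{the support changes at }\epsilon_S)=\frac{(s-1)!\,(N-s-1)!}{(N-2)!}.\tag{5}$$

A set is balanced at most once. Summing over complementary pairs gives

$$\mathbb E\nu_{II}=\frac{N-1}{2}\sum_sf_s\Big(\frac1s+\frac1{N-s}\Big).$$

This equals (4) because $f_s=f_{N-s}$. Since $f_1=0$, it is at most $(N-1)\ln N$.

Approximate an arbitrary segment by generic ones and fix the costs. Pass to a subsequence on which the number of changes equals its lower limit, the list of optimal bases is constant, and the change points converge. Each basis is optimal on its limiting interval. Its basic solution is affine and nonnegative there, so its support is constant in the interior. Hence $\nu_{II}$ is at most the lower limit, and Fatou's lemma proves the bound. $\square$

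The theorem also bounds the work needed to solve the problem from scratch.

**Corollary 2.7** *Under (1), for arbitrary positive supplies and demands, a parametric dual simplex method solves $TP$ with at most $(N-1)\ln N$ pivots in expectation.*

**Proof:** Let $c_{ij}$ be the cheaper cost of a route. Start from data in which sources $2,\dots,m$ together supply less than the smallest demand. The optimal tree then joins source 1 to every destination, and each other source $i$ to the destination minimizing $c_{ij}-c_{1j}$. Choose these data, independently of the costs, so that the segment to $w+\delta\eta$ is generic. Each change along it exchanges one edge. The last basis is optimal for $w$ when $\delta$ is small. $\square$

### 2.2 Perturbation in the Objective Function Data

Let $\triangle w=0$ and $\triangle c_{ijk}=k$, so that $\epsilon\in\mathbb R$ is a toll on mode 1. As $\epsilon$ increases, the parametric simplex method moves from the best plan using only mode 1 to the best plan using only mode 0. It makes $\nu_I$ pivots, of which $\nu_{II}$ are nondegenerate.

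**Theorem 2.8** *For every $w$ and the toll perturbation,*

$$\mathbb E\nu_{II}=\mathbb E\sum_I\kappa_{\ell(I)},\qquad\kappa_\ell=\frac{4^\ell}{\binom{2\ell}{\ell}}-1,\tag{6}$$

*where the sum is over the strips of the walk. The same expression for $w+\delta\eta$, with $\delta>0$ small, equals $\mathbb E\nu_I$.*

**Proof:** First let $w$ be generic. Fix a feasible basis $B$ and a nonbasic arc $e$ whose reduced cost has slope $-s<0$ in $\epsilon$. The method pivots on $(B,e)$ exactly when $B$ is dual feasible at the value of $\epsilon$ where this reduced cost vanishes. Every pivot is counted once in this way.

Change variables from the $N$ costs on $B\cup\{e\}$ to $(u,v,\epsilon)$ by $c_{ijk}=u_i+v_j-k\epsilon$. The tree part is unimodular, and the alternating sum around the cycle shows that the absolute Jacobian is $s$. An arc of mode $k$ has perturbed cost above $y$ with probability $\exp(-e^{y-k\epsilon})$. Put $p=p(\epsilon)=1/(1+e^\epsilon)$. After shifting $u$ by $\ln(1+e^{-\epsilon})$, Lemma 2.1 shows that the pivot occurs at $\epsilon$ with density

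$$s\,p^{r}(1-p)^{N-r}\,\frac{D(U)}{(N-1)!}.\tag{7}$$

Here $U$ is the graph of $B\cup\{e\}$, and $r$ is the number of its arcs of mode 1.

Fix the underlying pivot $(T,i,j)$, with a cycle of length $2\ell$, and sum over the modes. In (7) they are weighted as independent Bernoulli variables with mean $p$. The number $s$ counts the decreasing arcs of mode 1 minus the increasing arcs of mode 1. Thus the sum is $g_\ell(p)D(U)/(N-1)!$, where

$$g_\ell(p)=\mathbb E(Z-Z')_+$$

and $Z,Z'$ are independent binomial variables with parameters $\ell,p$. For $\ell=1$ the parallel arcs must have different modes. Equal modes give $s=0$, so the formula holds in this case too.

There are $(N-1)!$ cyclic orders. By Proposition 2.5, the expected number of pivots has density

$$\mathbb E\sum_Ig_{\ell(I)}(p(\epsilon)).\tag{8}$$

The identity remains true if both the step lengths and the strip widths are required to exceed a given number.

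For arbitrary $w$, apply this to $w+\delta\eta$. A pivot is nondegenerate for $w$ exactly when its step length has a positive limit as $\delta\downarrow0$. The strips whose widths have positive limits become the strips of $w$, with the same crossings. There are finitely many pivots and strips, so for small $\delta$ one threshold separates the positive limits from the zero limits. Hence (8), evaluated at $w$, is the density of the nondegenerate pivots.

It remains to compute

$$J_\ell=\int_{\mathbb R}g_\ell(p(\epsilon))\,d\epsilon=\int_0^1\frac{g_\ell(p)}{p(1-p)}\,dp.$$

For an integer $y$ we have $|y|=\frac1\pi\int_0^\pi\frac{1-\cos y\theta}{1-\cos\theta}\,d\theta$. The characteristic function of $Z-Z'$ is $(1-4p(1-p)\sin^2(\theta/2))^\ell$. Therefore

$$J_{\ell+1}-J_\ell=\frac1\pi\int_0^1\!\!\int_0^\pi\big(1-4p(1-p)\sin^2(\theta/2)\big)^\ell\,d\theta\,dp .$$

For uniform $p$ and $\theta$, the variable $2\sqrt{p(1-p)}\sin(\theta/2)$ is the absolute value of a coordinate of a uniform point on the unit sphere in $\mathbb R^3$. It is therefore uniform on $[0,1]$, and

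$$J_{\ell+1}-J_\ell=\int_0^1(1-y^2)^\ell\,dy=\frac{4^\ell}{(2\ell+1)\binom{2\ell}{\ell}}=\kappa_{\ell+1}-\kappa_\ell .$$

Since $J_0=\kappa_0=0$, the proof is complete. $\square$

The toll is convenient because it preserves the law of the optimal plan along the whole line. Near $\epsilon=0$, the strips also describe every cost direction of the ordinary transportation problem.

**Proposition 2.9** *Fix $w$ and any direction $\triangle c_{ijk}=\triangle c_{ij}$. Let $\Upsilon$ be the ISS interval of the optimal solution at $\epsilon=0$. Then*

$$\lim_{\epsilon\downarrow0}\frac{\Pr(\epsilon\notin\Upsilon)}{\epsilon}=\mathbb E\sum_I\Big(\sum_{r=1}^{\ell(I)}(\triangle c_{i_rj_r}-\triangle c_{i_{r+1}j_r})\Big)_+ .$$

**Proof:** Use the same change of variables. By dominated convergence, the density of each pivot is continuous in $\epsilon$. At zero it equals (7), with $p=1/2$ and with $s$ equal to the displayed alternating sum. By Proposition 2.5 and the same passage to degenerate data, the right-hand side is the density of support changes at zero. Two changes in $[0,\epsilon]$ require two different cycles with unperturbed costs $O(\epsilon)$. This has probability $O(\epsilon^2)$, and the total number of changes is bounded. $\square$

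We now estimate (6). The standard bounds on the central binomial coefficient give $\sqrt\ell\le\kappa_\ell\le2\sqrt\ell$. Below, $C$ denotes absolute constants. The next lemma uses Erdős' antichain argument [8].

**Lemma 2.10** *Let a set of nodes with at most $m$ sources be traversed in uniformly random order from a given height. Let $L$ count the steps that start at or below a given height $z$ and end above it. Then $\mathbb EL\le C\sqrt m$ and $\mathbb EL^2\le Cm$.*

**Proof:** Order the nodes by independent uniform times in $[0,1]$. Rank the sources by decreasing supply, and let $i$ have rank $k+1\ge2$. Condition on its time $t$ and on the times of all nodes other than the first $k$ sources.

Step $i$ is counted when it starts in $(z-a_i,z]$. The subsets of the first $k$ sources whose occurrence before $i$ achieves this form an antichain, since each of these supplies is at least $a_i$. By the LYM inequality, the conditional probability is at most

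$$\max_r\binom kr t^r(1-t)^{k-r}\le\frac{C}{\sqrt{kt(1-t)}}.$$

Integrating over $t$ and summing over the ranks gives $\mathbb EL\le C\sqrt m$. After any counted step, the remaining order is uniform and this bound applies again. Hence $\mathbb EL^2\le(1+2C\sqrt m)\,\mathbb EL$. $\square$

We also need a maximal inequality. Let $H_r$ be the partial sums of a random ordering of $N'$ numbers in $[-1,1]$ with total $A$. Then $(H_r-rA/N')/(N'-r)$ is a martingale and $\operatorname{Var}H_M\le M$. Doob's inequality gives

$$\mathbb E\max_{r\le M}(H_r-rA/N')^2\le16M\qquad(M\le N'/2).\tag{9}$$

**Theorem 2.11** *For every $w$ and the toll perturbation,*

$$\mathbb E\nu_{II}\le C\min(m,n)^{1/4}\,\mathbb ER,\qquad \mathbb E\nu_I\le C\min(m,n)^{1/4}N.$$

*If $\max_q|w_q|\le\frac\Lambda N\sum_q|w_q|$, then, up to factors depending only on $\Lambda$,*

$$\mathbb E\nu_{II}\asymp N^{1/4}\,\mathbb ER,\qquad\mathbb E\nu_I\asymp N^{5/4}.$$

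**Proof:** For generic data $R=N$, so the claims about $\nu_I$ follow by applying those about $\nu_{II}$ to $w+\delta\eta$. By Theorem 2.8, it suffices to estimate $\mathbb E\sum_I\sqrt{\ell(I)}$.

Generate the cyclic order from a uniform permutation, with heights $h_0=0,h_1,\dots,h_N=0$. For a visited height $z$, let $\ell(z)$ count the steps that start at or below $z$ and end above it. This is $\ell(I)$ for the strip just above $z$, and it is zero at the highest point.

*Upper bound.* Every step comes after the first visit to $z$ or before the last visit to $z$. Whether time $t$ is a first visit is decided by the first $t$ steps. Given these steps, Lemma 2.10 bounds the expected contribution of the later steps to $\ell(h_t)$ by $C\sqrt m$. Whether $t$ is a last visit is decided by the later steps, which also determine $h_t$. The lemma then applies to the earlier steps.

There are $R$ first visits and $R$ last visits, so

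$$\mathbb E\sum_I\ell(I)\le2C\sqrt m\,\mathbb ER.$$

Reflection of the walk gives the same bound with $n$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_I\sqrt{\ell(I)}\le C\min(m,n)^{1/4}\,\mathbb ER.\tag{10}$$

*Lower bound.* Scale so that $\max|w_q|=1$. There are at least $R/2$ strips, so we may assume that $N$ is large in terms of $\Lambda$. Put $M=\lfloor\gamma N\rfloor$, where $\gamma\le1/(8\Lambda)$ will be chosen later.

Call a time $t\le M$ *marked* if there is no $s\in[0,t)$ such that $h_s=h_t$ and $|h_r-h_t|\le\sqrt N$ for all $s\le r\le t$. Every first visit up to time $M$ is marked. The closed walk is covered by at most $2/\gamma$ cyclic shifts of $\{0,\dots,M\}$. Hence the expected number of marked times is at least $\gamma\,\mathbb ER/2$.

Call a marked time $t$ *good* if

$$\ell(h_t)\ge\gamma_1\sqrt N\qquad\text{and}\qquad|h_r-h_t|\le\sqrt N\quad(t\le r\le M).\tag{11}$$

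Two good times have different heights, since otherwise the later one would not be marked. It is therefore enough to choose $\gamma,\gamma_1>0$ so that a marked time is good with probability bounded below in terms of $\Lambda$.

Fix $t$ and reveal the steps $t,t-1,\dots$ in turn. Stop when the reversed walk returns to its initial height, moves farther than $\sqrt N$ from it, or reaches time zero. This decides whether $t$ is marked. The remaining $N'\ge N-M$ steps, read cyclically from $t+1$, are in uniform order. Denote them by $\xi_1,\xi_2,\dots$ and their partial sums by $H_r$. Their total $A$ satisfies $|A|\le2\sqrt N$, and their average absolute value is at least $1/(2\Lambda)$. We now work conditionally on the revealed steps.

Let $L\le\ell(h_t)$ count the steps with $H_r\le0<H_{r+1}$. Put $\sigma_r=1$ if $H_r>0$ and $\sigma_r=-1$ otherwise. The sign changes at most $2L$ times, and

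$$|H_{r+1}|-|H_r|\le\sigma_r\xi_{r+1}+2\cdot\mathbf 1\{\sigma_{r+1}\ne\sigma_r\}.$$

Given the past, the mean of $\sigma_r\xi_{r+1}$ is $(\sigma_rA-|H_r|)/(N'-r)$. For $r\le N/4$ this is at most $8/\sqrt N$. Thus

$$4\,\mathbb EL\ge\mathbb E|H_k|-8k/\sqrt N\qquad(k\le N/4).\tag{12}$$

Given the unordered pairs of steps in positions $r$ and $k+r$, for $r\le k$, the sum $H_k$ is a constant plus a sum of the numbers $|\xi_r-\xi_{k+r}|/2$ with independent fair signs. Khintchine's inequality and the Cauchy–Schwarz inequality give

$$\mathbb E|H_k|\ge\frac{\sqrt k}{C}\,\mathbb E|\xi_1-\xi_2|\ge\frac{\sqrt k}{C}\Big(\mathbb E|\xi_1|-\frac{|A|}{N'}\Big)\ge\frac{\sqrt k}{4C\Lambda}.$$

Take $k$ to be a sufficiently small multiple of $N/\Lambda^2$. Then (12) bounds $\mathbb EL/\sqrt N$ below by a positive constant depending only on $\Lambda$. Lemma 2.10 gives $\mathbb EL^2\le CN$. By the Paley–Zygmund inequality,

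$$\Pr(L\ge\gamma_1\sqrt N)\ge\gamma_2,$$

where $\gamma_1,\gamma_2>0$ depend on $\Lambda$ but not on $\gamma$.

Finally, $M|A|/N'\le\sqrt N/2$. By (9), the second condition in (11) fails with probability at most $64\gamma$. If $\gamma\le\gamma_2/128$, a marked time is good with probability at least $\gamma_2/2$. $\square$

### 2.3 Simultaneous Perturbation

Let the toll and the RHS vary together on a bounded interval. By [10, Theorem 2.12], an ISS interval for simultaneous perturbation is the intersection of the two separate intervals. In our model, the expected numbers of the two kinds of changes add.

**Theorem 2.12** *If the segment $w(\epsilon)$ is generic and $\triangle c_{ijk}=k$, then*

$$\mathbb E\nu_{II}=(N-1)\sum_s\frac{f_s}{s}+\int\mathbb E\sum_Ig_{\ell(I)}(p(\epsilon))\,d\epsilon,$$

*where the strips in the integrand are those of $w(\epsilon)$. For every segment,*

$$\mathbb E\nu_{II}\le(N-1)\ln N+CN\min(m,n)^{1/4}.$$

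**Proof:** The points $\epsilon_S$ are deterministic, so almost surely no cycle has cost zero at any of them. Corollary 2.2 holds for every toll, and hence (5) remains valid. Between these points the set of feasible trees is constant, and the changes have density (8). This proves the formula.

We have $g_\ell(p)\le\sqrt{\ell p(1-p)}$ and $\int_{\mathbb R}\sqrt{p(1-p)}\,d\epsilon=\pi$. Together with (10), this proves the bound for generic segments. The approximation argument of Theorem 2.6 extends it to all segments. $\square$

## 3 Illustrative Examples

The first three examples concern the toll perturbation. Let $V$ be the number of times $t\in\{0,\dots,N-1\}$ with $h_t=0$. Weighting each time by the reciprocal of the number of visits to its height, and using cyclic symmetry, gives

$$\mathbb ER=N\,\mathbb E(1/V)\ge N/\mathbb EV.\tag{13}$$

**Example 1:** Let $a=b=(1,1)$. Four of the six cyclic orders have two strips with $\ell=1$. The other two have one strip with $\ell=2$. Since $\kappa_1=1$ and $\kappa_2=5/3$, we obtain $\mathbb E\nu_{II}=17/9$. Tie-breaking raises the number of strips to three in every order, and each new strip has $\ell=1$. Hence $\mathbb E\nu_I=29/9$.

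The next example locates the zero pivot phenomenon for the parametric method.

**Example 2:** Suppose that all supplies and demands are integers of size at most $K$. Applying (9) from both ends of the walk gives $\mathbb ER\le CK\sqrt N$. For bounded $\Lambda$, Theorem 2.11 then shows that $\mathbb E\nu_{II}/\mathbb E\nu_I\to0$ whenever $K=o(\sqrt N)$.

This threshold is sharp. Let $m=n$ and $K\ge2$. Draw the supplies and demands independently and uniformly from $\{1,\dots,K\}$, conditioned on equal totals. Before conditioning, a signed sum of $t$ such variables takes any given value with probability at most $C/(K\sqrt t)$. By Chebyshev's and the Cauchy–Schwarz inequalities, the totals agree with probability at least $1/(CK\sqrt N)$. Therefore

$$\mathbb EV\le1+\frac CK\sum_{t=1}^{N-1}\sqrt{\frac N{t(N-t)}}\le1+\frac{C'\sqrt N}{K},$$

and (13) gives $\mathbb ER\asymp\min(N,K\sqrt N)$.

The same estimates show that conditioning increases the probability of an event about the supplies by at most a constant factor. Thus $\Lambda=4$ is admissible except with exponentially small probability. Averaging also over the supplies and demands, we obtain, uniformly in $K$,

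$$\mathbb E\nu_I\asymp N^{5/4},\qquad\mathbb E\nu_{II}\asymp\min\big(N^{5/4},\,KN^{3/4}\big).$$

One might expect the gap to be governed by the number of zero basic variables. The following example shows that it is not.

**Example 3:** Fix $d$ positive lot sizes that are linearly independent over the rationals. Let $m=n$, and let each size be the supply of $n/d$ sources and the demand of $n/d$ destinations. The heights then correspond to the positions of a closed walk in $\mathbb Z^d$.

By Stirling's formula, either half of this walk has density bounded in terms of $d$ with respect to simple random walk. For $d=1$, $d=2$ and $d\ge3$, simple random walk has expected range of order $\sqrt N$, $N/\ln N$ and $N$, respectively [6]. Its expected number of visits to zero has order $\sqrt N$, $\ln N$ and $1$. These facts and (13) bound $\mathbb ER$ from both sides. With constants depending on the lot sizes,

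$$\frac{\mathbb E\nu_I}{\mathbb E\nu_{II}}\asymp\begin{cases}\sqrt N,&d=1,\\ \ln N,&d=2,\\ 1,&d\ge3.\end{cases}$$

All three cases are highly degenerate. A source followed immediately by a destination of equal size forms a component of the stack plan. By Theorem 2.4, the expected number of zero basic variables is at least $N/(4d)-1$. The ratio is unbounded exactly in the dimensions where simple random walk is recurrent.

**Example 4:** The order in Theorem 2.6 is attained. Let $m=n$ be even, and let all supplies and demands equal 1. Let $\triangle w_q=\pm1/2$, with each sign used on half of the sources and half of the destinations.

For a random $s$-element set $S$, the normalized totals $w(S)$ and $2\triangle w(S)$ converge to independent normal variables of equal variance as $s,N-s\to\infty$. Hence $f_s\to\arctan(1/2)/\pi$. After a sufficiently small perturbation that makes the segment generic, (4) gives

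$$\mathbb E\nu_{II}\sim\frac{\arctan(1/2)}{\pi}\,N\ln N.$$

## 4 Conclusions

For transportation problems with independent, identically distributed Gumbel costs, we reduced support set sensitivity analysis to a random ordering of the supplies and demands. The optimal plan is distributed as a stack plan, and pivots correspond to strips of the associated walk. Degenerate pivots correspond to strips that collapse when heights coincide.

These correspondences give exact formulas for RHS, toll and simultaneous perturbations, with a genericity assumption when the RHS moves. The upper bounds hold for all positive supplies and demands. When no supply or demand is much larger than the average, the expected numbers of basis changes and support changes under the toll differ by a factor of order $N/\mathbb ER$. For uniformly random integer data of size at most $K$, this factor is bounded exactly when $K$ is at least of order $\sqrt N$.

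The proofs use both the Gumbel law and the availability of every route, and the counting results concern expectations. It remains open whether the same orders hold for exponential or Gaussian costs, and whether the counts concentrate around their means.
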